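# The Price of a Few Flipped Labels: Multiplicative Sigmoid Bottlenecks for Incoherent Teachers with Polynomially Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid output layer with $2k+1$ features can make every assignment with at most $k$ active labels argmaxable. One may therefore hope that $k$ exceptions to a model with $r$ features cost $O(k)$ further features. We show that for a random model the cost is multiplicative, already with polynomially many labels. Let a teacher layer have $n$ random unit rows in $\mathbb R^r$ and a Gaussian input, and flip each output label independently with probability $k/n$. Suppose $(rk)^{10}\le n\le e^{r/24}$ and $k\ge C\ln^3 n$. Then, with high probability over the teacher, almost every resulting assignment is unargmaxable for any fixed sigmoid layer with fewer than $c\,rk/\ln^4 n$ features, while $5rk$ features suffice. For layers that must cover all sets of at most $k$ flips, we remove the logarithms. If $k\le r^{O(1)}$ and $n\ge(r(k+1))^{12}$, the least width for a random teacher is $\Theta((k+1)r)$, with leading constant $1$ when $k=o(r)$. We also prove bounds for every teacher with nearly orthogonal rows. The proofs introduce a lower bound method for sign rank, which counts the directions in which a layer vanishes near the teacher's decision boundary.

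## 1 Introduction

Most neural models for multi-label classification (MLC) end in a linear map followed by sigmoids. When this layer has fewer features than labels, it is a **Bottlenecked Sigmoid Layer (BSL)**, and some label assignments are **unargmaxable**: no feature vector produces them. Grivas, Vergari and Lopez (2024) found such assignments in real test sets. They proposed a Discrete Fourier Transform (DFT) layer, whose $2k+1$ columns make all assignments with at most $k$ active labels argmaxable, and they placed learned columns beside it.

But meaningful outputs need not be close to the all-inactive assignment. A common model of large label matrices is *low rank plus sparse* (Xu, Tao and Xu 2016). A few latent features explain most labels, and rare labels or annotation noise account for the rest. Suppose the first part needs $r$ features and the second changes $k$ labels. How wide must the output layer be?

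The available evidence points to $O(r+k)$. There are only about $n^{r+k}$ such assignments on $n$ labels, so counting regions gives no larger bound. If the first part is itself a DFT layer, $r+2k$ features are enough. A nonlinear head always manages with $r+2k+1$. We show that for a random first part, a BSL needs about $rk$ features. This holds even for flips placed at random, and even if we only ask the layer to represent a constant fraction of the data.

We call the first part the *teacher*. Its *coherence* $\mu$ is the largest absolute cosine between two of its rows. Our contributions are:

**i)** We give a method for proving unargmaxability that uses only the angles between the teacher's rows (Section 3).

**ii)** For every teacher with $\mu\le\frac12$, we show that a guarantee for $k$ flips needs width at least $\min\{(k+1)/\mu^2,\ n^{1/6}/(10(k+1))\}$ (Theorem 2).

**iii)** For random teachers with $k\le r^{O(1)}$ and $n\ge(r(k+1))^{12}$, we determine this width up to a constant factor, and asymptotically when $k=o(r)$ (Theorem 3).

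**iv)** For every teacher with $\mu\le\frac12$ and Gaussian inputs, we show that $C(1+\mu^2d)\ln^3n$ random flips make almost every output unargmaxable for any fixed layer of width $d\le n^{1/10}$ (Theorem 4).

## 2 Multi-label Classification with Flipped Labels

**Argmaxable Label Assignments.** A BSL of width $d$ is a matrix $W\in\mathbb R^{n\times d}$ with rows $w_i$. An assignment $y\in\{\pm1\}^n$ is *argmaxable* if some $v\in\mathbb R^d$ satisfies $y_i\langle w_i,v\rangle>0$ for all $i$. We write $\mathcal A(W)$ for the set of these assignments. The vector $v$ may depend on $y$ in any way, so our lower bounds hold for every encoder. A bias term counts as one column.

**Teachers and Students.** A *teacher* is a BSL $U\in\mathbb R^{n\times r}$ with unit rows $u_i$. We put $\rho_{ij}=\langle u_i,u_j\rangle$ and $\mu=\max_{i\ne j}|\rho_{ij}|$. We call $W$ the *student*. It may be chosen with full knowledge of $U$.

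A *random teacher* has independent uniform rows on the sphere, as in a Gaussian initialisation. The bound $\Pr[|\rho_{ij}|\ge t]\le2e^{-rt^2/2}$ gives
$$\mu^2\le 6\ln(n)/r\quad\text{with probability at least }1-1/n.\tag{1}$$

**Definition 1.** A student **covers $k$ flips** of $U$ if $\mathcal A(W)$ contains every assignment within Hamming distance $k$ of $\mathcal A(U)$. The least width of such a student is $D_k(U)$.

Equivalently, $D_k(U)$ is the sign rank of the matrix that lists these assignments.

**Definition 2.** The **noisy assignment** at rate $p\in[0,\frac12]$ is obtained by drawing $x\sim N(0,I_r)$ and flipping each entry of $\operatorname{sign}(Ux)$ independently with probability $p$.

### 2.1 Sufficient Widths

If all maximal minors of $U$ are positive, its outputs have at most $r-1$ sign changes. Each flip adds at most two. Theorem 3 of Grivas et al. then gives $D_k(U)\le r+2k$.

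For a general teacher, we can multiply each teacher logit by a DFT logit that is negative exactly on the flipped labels. This nonlinear head reads $r+2k+1$ features. Expanding the product gives a BSL of width $(2k+1)r$. About half of those columns can be saved.

**Theorem 1.** *Every teacher satisfies $D_k(U)\le(k+1)r+k$.*

The construction cuts the label list at the flips and uses a separate copy of the teacher on each piece. See Appendix A.1 for the proof.

## 3 Examining a Student at the Teacher's Boundary

Throughout this section $\mu\le\frac12$.

**Normalising the Student.** A small perturbation of $W$ loses no argmaxable assignment. We may therefore assume *general position*: any $d$ rows are linearly independent. Scaling rows by positive numbers and changing basis in $\mathbb R^d$ leave $\mathcal A(W)$ unchanged. We call the result a *rescaling* of $W$.

We say that $W$ is *isotropic* if $\sum_iw_iw_i^\top=I$, and we put $\ell=\max_i\|w_i\|^2$. An isotropic student satisfies
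$$\sum_i\|w_i\|^2=\sum_{i,j}\langle w_i,w_j\rangle^2=d.\tag{2}$$
Forster (2002) proved that if $n>d$, every student in general position has an isotropic rescaling with $\|w_i\|^2=d/n$ for all $i$. We call this *Forster position*.

**The Boundary Matrix.** Let $\varepsilon=n^{-1/3}$ and $\lambda=1-\varepsilon^2$. The ratio of the densities of $N(0,\varepsilon^2)$ and $N(0,1)$ is
$$a(t)=\varepsilon^{-1}\exp\!\big(-\lambda t^2/(2\varepsilon^2)\big).$$
For $x\sim N(0,I_r)$, put $g_i=\langle u_i,x\rangle$ and $a_i=a(g_i)$. These weights have mean one and select the labels on which the teacher is almost undecided.

**Definition 3.** The **boundary matrix** of an isotropic student is $B=\sum_ia_iw_iw_i^\top$.

Its mean is $I$. A small eigenvalue of $B$ corresponds to logits that nearly vanish on the undecided labels. We use two Gaussian identities, derived in Appendix A.2:
$$\mathbb E[a_ia_j]=(1-\lambda^2\rho_{ij}^2)^{-1/2},\qquad\text{so}\quad\mathbb E[a_i^2]\le n^{1/3},\tag{3}$$
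$$\big|\mathbb E[a_ia_j\operatorname{sign}(g_i)\operatorname{sign}(g_j)]\big|\le n^{-2/3}\qquad(i\ne j).\tag{4}$$

Our first lemma says that a student can only agree with the teacher by nearly vanishing at its boundary.

**Lemma 1.** *Let $W$ be isotropic and let $y$ be the noisy assignment at any rate $p\in[0,\frac12]$. There is a random variable $\eta\ge0$ with $\mathbb E\eta^2\le2\ell d\,n^{1/3}$ such that every unit vector $v$ with $y_i\langle w_i,v\rangle\ge0$ for all $i$ satisfies $v^\top Bv\le\eta$.*

*Proof.* Put $b=\sum_ia_iy_iw_i$ and $\eta=\sqrt\ell\,\|b\|$. For such a $v$,
$$v^\top Bv\le\sqrt\ell\sum_ia_i|\langle w_i,v\rangle|=\sqrt\ell\,\langle b,v\rangle\le\eta.$$
The flips multiply the expectation in (4) by $(1-2p)^2\le1$. By (2) and Cauchy–Schwarz, $\sum_{i,j}|\langle w_i,w_j\rangle|\le n\sqrt d$. Hence
$$\mathbb E\|b\|^2\le d\,n^{1/3}+n\sqrt d\,n^{-2/3}\le2d\,n^{1/3}.\qquad\square$$

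Our second lemma limits the number of directions that can vanish. It involves the *overlap*
$$\Omega=\sum_{i\ne j}\langle w_i,w_j\rangle^2\rho_{ij}^2\ \le\ \mu^2d.$$

**Lemma 2.** *An isotropic student satisfies $\mathbb E\|B-I\|_F^2\le\ell d\,n^{1/3}+\frac12(1+\mu^2)\,\Omega$.*

*Proof.* By (3), the left side equals
$$\sum_{i,j}\langle w_i,w_j\rangle^2\big[(1-\lambda^2\rho_{ij}^2)^{-1/2}-1\big].$$
The diagonal contributes at most $\ell d\,n^{1/3}$. For the other terms, use $(1-\rho^2)^{-1/2}-1\le\frac12(\rho^2+\rho^4)$, which holds for $|\rho|\le\frac12$. $\square$

For large $n$, then, only about $\mu^2d$ of the student's $d$ directions can be used on a typical input. Next we show that these few directions must account for all the flips.

## 4 Width Lower Bounds

### 4.1 Guarantees for $k$ Flips

**Lemma 3.** *Let $\mu\le\frac12$ and $n>k$, and let $W$ be in Forster position and cover $k$ flips. Put $\gamma=(d(k+1))^4n^{-2/3}$. For every $\theta>0$, with probability at least $1-2\gamma/\theta^2$, the matrix $B$ has at least $k+1$ eigenvalues in $[0,\theta]$.*

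*Proof.* Fix $x$ with all $g_i\neq0$. Let $P$ project onto the eigenvectors with eigenvalue at most $\theta$, and suppose its rank is $K\le k$.

The vectors $Pw_i$ span the range of $P$. Choose a set $S$ of $K$ labels whose projections span the largest volume. By Cramer's rule, each $Pw_i$ is a combination of $(Pw_s)_{s\in S}$ with coefficients in $[-1,1]$.

The student realises every sign pattern on $S$ together with the teacher's signs off $S$. Two witnesses whose patterns differ at just one label have a positive combination that is zero at that label. Eliminating the labels of $S$ in turn gives a unit vector $v$ whose logits are zero on $S$ and have the teacher's signs elsewhere.

Let $\delta=\|v-Pv\|$. Lemma 1 with $p=0$ gives $\theta\delta^2\le\eta$. For $s\in S$ we have $|\langle w_s,Pv\rangle|\le\sqrt\ell\,\delta$, so $|\langle w_i,Pv\rangle|\le k\sqrt\ell\,\delta$ for all $i$. Summing squares gives $\|Pv\|^2\le k^2d\,\delta^2$. Therefore
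$$1\le(1+k^2d)\,\delta^2\le(k+1)^2d\,\eta/\theta.$$
Since $\mathbb E\eta^2\le2d^2n^{-2/3}$, this has probability at most $2\gamma/\theta^2$. $\square$

**Theorem 2.** *For every teacher with $\mu\le\frac12$ and every integer $k\ge0$,*
$$D_k(U)\ \ge\ \min\Big\{\frac{k+1}{\mu^2},\ \frac{n^{1/6}}{10(k+1)}\Big\}.$$

*Proof.* Suppose a student of width $d<n^{1/6}/(10(k+1))$ covers $k$ flips, and put it in Forster position. Then $\ell d\,n^{1/3}\le\gamma\le10^{-4}$. Lemma 3 with $\theta=0.1$ and Lemma 2 give
$$0.98\cdot0.81\,(k+1)\le\mathbb E\|B-I\|_F^2\le10^{-4}+0.625\,\mu^2d.$$
Hence $\mu^2d\ge k+1$. $\square$

**An Explicit Teacher.** Let $r\ge2^{13}$ be a power of two. Index $n=r^{18}$ labels by the polynomials $f(z)=\sum_{j=1}^{18}c_jz^{2j-1}$ over $\mathbb F_r$, and take the rows $r^{-1/2}\big((-1)^{\operatorname{Tr}f(z)}\big)_{z\in\mathbb F_r}$. For $f$ of odd degree, the Weil bound states that $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt r$ (Carlitz and Uchiyama 1957). Thus $\mu\le34/\sqrt r$, and $D_k(U)\ge(k+1)r/34^2$ for all $k<r$.

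**Random Teachers.** Combining Theorem 2 with (1) loses a logarithm. A better bound on the overlap removes it.

**Theorem 3.** *Fix $A>0$. Let $r\to\infty$, with $0\le k\le r^A$ and $n\ge(r(k+1))^{12}$, and let $U$ be a random teacher.*

*(a) There is $c_A>0$ such that, with probability tending to one,*
$$c_A(k+1)r\le D_k(U)\le(k+1)r+k.$$

*(b) If $k=o(r)$, then $D_k(U)/((k+1)r)\to1$ in probability.*

See Appendix A.3 for the proof. For example, with $(2r)^{12}$ labels, allowing one flip asymptotically doubles the width of almost every layer.

### 4.2 Random Flips

In Lemma 3 we chose the flips after seeing the student and the input. We now show that, up to logarithms, random flips are as harmful.

**Problem: Random flips can miss the vanishing directions.** Lemma 2 bounds the number of these directions. It does not stop their logits from being concentrated on a few labels, which random flips would not hit.

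**Solution: A finer normalisation.** Forster position equalises the norms of the rows. We instead equalise a quantity that also measures how much $Bw_i$ fluctuates with the input. Put $\bar\mu=\max\{\mu,1/(2\sqrt d)\}$, and let $P$ now project onto the eigenvectors of $B$ with eigenvalue at most $\frac12$.

**Lemma 4.** *Let $\mu\le\frac12$, $n\ge32$ and $d\le n^{1/10}$. Every student in general position has an isotropic rescaling with $\ell\le2d/n$ such that, with probability $1-O(n^{-1/10})$ over $x$,*
$$\max_i\|Pw_i\|^2\le\beta:=4000\,\bar\mu^2\,\frac dn\,\ln^2n.$$

See Appendix A.4 for the proof.

**Theorem 4.** *There is an absolute constant $C\ge1$ with the following property. Let $\mu\le\frac12$, $d\le n^{1/10}$ and $p\le\frac12$, and suppose that*
$$pn\ \ge\ C(1+\mu^2d)\ln^3n.$$
*Then for every $W\in\mathbb R^{n\times d}$, the noisy assignment $y$ at rate $p$ satisfies $\Pr[y\in\mathcal A(W)]\le Cn^{-1/20}$.*

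*Proof.* By enlarging $C$ we may assume that $n$ is large. Perturb and rescale $W$ as in Lemma 4, and put $\tau=32\beta\ln n$. For $C$ large enough, $\tau\le p$.

Generate the noise in two stages. Put each label into a set $T$ independently with probability $\tau$. Flip labels in $T$ with probability $\frac12$, and the others with probability $(p-\tau/2)/(1-\tau)$. Given $x$ and $T$, the signs $y_T$ are independent and uniform.

*The sample spans the vanishing directions.* Fix $x$ for which Lemma 4 holds, and put $z_i=Pw_i$. We use the matrix Chernoff bound (Tropp 2012): if independent positive semidefinite $K\times K$ matrices have norm at most $\beta$ and their sum has mean $\tau I$, then the sum has an eigenvalue below $\tau/2$ with probability at most $Ke^{-\tau/(8\beta)}$. Together with the scalar Chernoff bound and $\tau n\ge\ln^3n$, this shows that with probability $1-O(1/n)$,
$$\sum_{i\in T}z_iz_i^\top\succeq\frac\tau2P\qquad\text{and}\qquad|T|\le2\tau n.\tag{5}$$

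*The random signs yield a linear dependency.* Let $\Lambda$ be the orthogonal projection of $\mathbb R^T$ onto $\{(\langle z_i,v\rangle)_{i\in T}:v\in\mathbb R^d\}$. By (5),
$$\sum_j\Lambda_{ij}^2=\Lambda_{ii}\le\frac{2\beta}\tau=\frac1{16\ln n}.$$
Hoeffding's inequality gives $\|\Lambda y_T\|_\infty\le\frac12$ with probability at least $1-2/n$. In that case $\alpha=y_T-\Lambda y_T$ satisfies
$$\sum_{i\in T}\alpha_iz_i=0,\qquad\tfrac12\le\alpha_iy_i\le\tfrac32.$$

*A witness forces $\eta$ to be large.* Suppose a unit vector $v$ produces $y$, and let $\delta=\|v-Pv\|$. Lemma 1 gives $\delta^2\le2\eta$. Also
$$\frac12\sum_{i\in T}|\langle w_i,v\rangle|\le\sum_{i\in T}\alpha_i\langle w_i,v\rangle=\sum_{i\in T}\alpha_i\langle w_i,v-Pv\rangle\le\frac32|T|\sqrt\ell\,\delta.$$
Hence $\sum_{i\in T}|\langle z_i,v\rangle|\le4|T|\sqrt\ell\,\delta$. With (5) and $\ell\le2d/n$, this gives $\|Pv\|^2\le256\,\tau nd\,\delta^2$. Since $\tau n=O(d\ln^3n)$,
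$$1=\|Pv\|^2+\delta^2\le O(d^2\ln^3n)\,\eta.$$
We have $\mathbb E\eta^2\le4d^2n^{-2/3}$, so this event has unconditional probability $O(d^6n^{-2/3}\ln^6n)=O(n^{-1/20})$. Adding the earlier failure probabilities completes the proof. $\square$

**Corollary 1.** *Let $k=pn$, and suppose $(rk)^{10}\le n\le e^{r/24}$ and $k\ge\max\{1,2C\ln^3n\}$. With probability at least $1-1/n$, a random teacher has both of the following properties.*

- *Every student of width at most $rk/(12C\ln^4n)$ makes the noisy assignment argmaxable with probability at most $Cn^{-1/20}$.*
- *Some student of width at most $5rk$ makes it argmaxable with probability at least $1-e^{-k/3}$.*

*Proof.* For the first claim, substitute (1) into Theorem 4. For the second, more than $2k$ flips occur with probability at most $e^{-k/3}$, and Theorem 1 covers $\lfloor2k\rfloor$ flips. $\square$

## 5 Related Work

**Argmaxability of Sparse Outputs.** Cover (1965) counted the outputs of a layer in general position. The width $2k+1$ for sparse assignments goes back to Alon, Frankl and Rödl (1985), and Grivas et al. (2024) turned it into a trainable layer. The same geometry governs top-$k$ retrieval (Weller et al. 2025; Wang et al. 2026), where Bangachev et al. (2026) determine the order of the dimension needed for the best margin. Sparse assignments are the flips of one fixed assignment. Our bounds concern flips of an assignment that varies with the input.

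**Sign Rank Lower Bounds.** Hatami et al. (2022) study the limits of the classical methods: VC dimension, Forster's spectral bound and monochromatic rectangles. Frick, Hosseini and Vasileuski (2026) develop a topological method. Bun, Mande and Thaler (2021) and Bun and Juvekar (2026) show that intersecting two matrices can greatly increase sign rank. Here the second matrix changes only $k$ entries per row, and we know of no published lower bound beyond order $r+k$ for this operation.

**Origins of the Tools.** Isotropic rescaling is due to Forster (2002). Hatami, Hosseini and Lovett (2020) obtain small discrepancy from a distribution concentrated near a halfspace boundary, and the same effect underlies (4). Lemma 2 is motivated by the theorem of Green (1989), which bounds how much a space of polynomials can lose on a generic hyperplane. Appendix A.3 follows the linear programming method of Delsarte, Goethals and Seidel (1977). The vector $\alpha$ in Theorem 4 is a least-squares certificate of the kind used in sparse recovery (Fuchs 2004).

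## 6 Discussion and Conclusion

Placing a DFT block beside a learned block keeps the outputs of each. Our results show that it need not provide their combinations. For a random teacher in the range of Theorem 3, any guarantee for $k$ flips needs order $(k+1)r$ columns, however they are chosen. Multiplying the two blocks' logits gives the same guarantee from $r+2k+1$ features. When $k$ is proportional to $r$, the gap between these two heads is quadratic.

The results have limits. The exponents in our conditions on $n$ are large, so the bounds give no numerical prediction for current benchmarks. They concern exact assignments and not metrics such as F1. The teacher in Definition 2 activates half of its labels on average. Adding permanently inactive labels lowers this fraction and preserves the bounds, but the number of active labels must stay at least proportional to the width bound, or a DFT layer would suffice.

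Three questions remain open. At what vocabulary size does the cost become multiplicative? Can the logarithms in Corollary 1 be removed? And is the order $(k+1)r$ still correct when $k$ grows faster than every power of $r$?

## A Proofs

### A.1 Theorem 1

Since $\mathcal A(U)$ is finite, there is $\kappa\in(0,1]$ such that each $y\in\mathcal A(U)$ has a witness $x$ with $\kappa\le y_i\langle u_i,x\rangle\le1$ for all $i$. Fix $Z>\max\{1,4k/\kappa\}$ and put $t_i=Z^i$. The student's rows are
$$w_i=\big(u_i,\ t_i,\ t_i^2u_i,\ t_i^3,\ \dots,\ t_i^{2k-1},\ t_i^{2k}u_i\big)\in\mathbb R^{(k+1)r+k}.$$

To flip the labels $s_1<\dots<s_h$, where $h\le k$, put $m_j(i)=\prod_{b\le j}(t_i/t_{s_b})^2$ for $0\le j\le h$. The student can produce the logits
$$f_i=\langle u_i,x\rangle\sum_{j=0}^hm_j(i)-3\sum_{j=1}^hy_{s_j}\sqrt{m_{j-1}(i)\,m_j(i)}.$$
Let $m^*(i)=\max_jm_j(i)$, and note that $m_j(i)/m_{j-1}(i)=Z^{2(i-s_j)}$.

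If $i$ is not flipped, the maximum is attained once. Every other $m_j(i)$, and every square root, is at most $m^*(i)/Z$. So $f_i/m^*(i)$ is within $4k/Z<\kappa$ of $\langle u_i,x\rangle$ and has sign $y_i$.

If $i=s_j$, the maximum is attained exactly at $j-1$ and $j$. Then $f_i/m^*(i)$ is within $4k/Z<1$ of $2\langle u_i,x\rangle-3y_i$ and has sign $-y_i$. $\square$

### A.2 Equations (3) and (4)

Let $\Sigma$ be the covariance matrix of $(g_i,g_j)$, and write $\rho=\rho_{ij}$ and $\nu=\lambda/\varepsilon^2$. Since $1+\nu=\varepsilon^{-2}$, the Gaussian integral gives
$$\mathbb E[a_ia_j]=\varepsilon^{-2}\det(I+\nu\Sigma)^{-1/2}=(1-\lambda^2\rho^2)^{-1/2}.$$
For $\rho=1$ this is at most $1/\varepsilon$, because $1-\lambda^2\ge\varepsilon^2$.

Reweighting by $a_ia_j$ turns $(g_i,g_j)$ into a centred Gaussian pair with covariance $\Sigma(I+\nu\Sigma)^{-1}$. Its correlation is $\rho'=\varepsilon^2\rho/(1-\lambda\rho^2)$. The product of its signs has mean $\frac2\pi\arcsin\rho'$, which is at most $|\rho'|$ in absolute value. So for $|\rho|\le\frac12$, the left side of (4) is at most $\varepsilon^2|\rho|(1-\rho^2)^{-3/2}\le\varepsilon^2$. $\square$

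### A.3 Theorem 3

The upper bound is Theorem 1. Deleting labels cannot increase $D_k$, so for the lower bound we take $n=(r(k+1))^{12}$. By (1), we may assume $\mu=o(1)$. It suffices to consider students of width $d\le(k+1)r$ that cover $k$ flips and are in Forster position. All error terms below are uniform over these students.

**Step 1: reduction to the overlap.** Let $s=\operatorname{tr}(B)/d=\frac1n\sum_ia_i$. Then
$$\|B-sI\|_F^2=\|B-I\|_F^2-d(s-1)^2.$$
The matrix $(\rho_{ij})$ has trace $n$ and rank at most $r$, so $\sum_{i,j}\rho_{ij}^2\ge n^2/r$. By (3),
$$\frac{\lambda^2}{2r}\le\mathbb E(s-1)^2\le\mu^2+n^{-2/3}=o(1).$$

Here $\gamma\le r^{-4}$. Lemma 3 with $\theta=1/r$ shows that, with probability $1-o(1)$ over $x$, the matrix $B$ has $k+1$ eigenvalues at most $1/r$. Since $s\to1$ in probability, $\mathbb E\|B-sI\|_F^2\ge(1-o(1))(k+1)$. Lemma 2 now gives
$$(1-o(1))(k+1)\le\frac{1+\mu^2}2\,\Omega-\frac{\lambda^2d}{2r}.\tag{6}$$

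Put $\omega_{ij}=\langle w_i,w_j\rangle^2/d$, and for a polynomial $f$ define
$$L(f)=\sum_{i\ne j}\omega_{ij}f(\sqrt r\rho_{ij}).$$
Then $L(1)=1-d/n$ and $\Omega=(d/r)L(z^2)$, and $L(f)\ge0$ whenever $f\ge0$. By (6), it remains to show that $L(z^2)=O_A(1)$ in case (a), and that $L(z^2)\le3+o(1)$ in case (b).

**Step 2: high-degree polynomials contribute little.** Let $Q_m$ be the orthonormal polynomials, with positive leading coefficients, for the law of $z=\sqrt r\langle u,u'\rangle$, where $u,u'$ are independent and uniform on the sphere. The moments of $z$ converge to those of $N(0,1)$. So for fixed $m$, the coefficients of $Q_m$ converge to those of the orthonormal Hermite polynomial, and $\mathbb EQ_m(z)^4=O_m(1)$.

The addition theorem states that
$$Q_m(\sqrt r\langle u,u'\rangle)=N_m^{-1/2}\sum_{b=1}^{N_m}Y_b(u)Y_b(u'),$$
where the $Y_b$ are an orthonormal basis of the spherical harmonics of degree $m$, and $N_m\sim r^m/m!$.

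Let $H$ have zero diagonal and entries $H_{ij}=Q_m(\sqrt r\rho_{ij})$. Take $i\ne j$ and condition on $u_i,u_j$. Then $(H^2)_{ij}$ is a sum of $n-2$ independent terms, each of mean $N_m^{-1/2}H_{ij}$. Each term has unconditional second moment $1$. On the diagonal, $\mathbb E[(H^2)_{ii}^2]=O_m(n^2)$. With $\sigma=(n-2)N_m^{-1/2}$, we obtain
$$\mathbb E\|H^2-\sigma H\|_F^2=O_m(n^3).$$

With probability $1-o(1)$ over the teacher, every eigenvalue $h$ of $H$ therefore satisfies $|h(h-\sigma)|\le r^2n^{3/2}$. This implies $\|H\|\le\sigma+rn^{3/4}$. The matrix $(\omega_{ij})$ is positive semidefinite with trace $d/n$. So on this event, simultaneously for all our students,
$$|L(Q_m)|\le\frac dn\|H\|\le O_m(d\,r^{-m/2})+\frac1r.\tag{7}$$

**Step 3: part (a).** Fix an even $m>2A+2$. By (7), $L(Q_m)=o(1)$. Since $m\ge4$ and the coefficients of $Q_m$ converge, there is a constant $C_m$ with $z^2\le C_m+Q_m(z)$ for all real $z$ and all large $r$. Hence $L(z^2)\le C_m+o(1)$.

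**Step 4: part (b).** Now $d=o(r^2)$, so (7) gives $L(Q_m)=o(1)$ for every fixed $m\ge4$.

Fix $\xi\in(0,1)$ and let $G\sim N(0,1)$. Polynomials are dense in $L^2((1+z^2)e^{-z^2/2}dz)$. Approximate a narrow even bump at zero by an even polynomial, square it and normalise. This gives an even polynomial $f\ge0$ with $\mathbb Ef(G)=1$ and $\xi':=\mathbb E[G^2f(G)]\le\xi$.

Expand $f$ in the basis $Q_m$. Since $\mathbb Ez^2=1$ and $\operatorname{Var}(z^2)\to2$,
$$f(z)=1+o(1)-\frac{1-\xi'+o(1)}2\,(z^2-1)+\sum_{m=4}^{\deg f}O(1)\,Q_m(z),$$
where the $o(1)$ and $O(1)$ terms are coefficients. Applying $L$ and using $L(f)\ge0$ gives
$$L(z^2)\le1+\frac2{1-\xi}+o(1).$$
By (6), $d\ge(1-\xi-o(1))(k+1)r$ with probability tending to one. As $\xi$ is arbitrary, part (b) follows. $\square$

### A.4 Lemma 4

Let $h_j$ be the orthonormal Hermite polynomials. They satisfy $\mathbb E[h_j(g_i)h_{j'}(g_{i'})]=\rho_{ii'}^j$ if $j=j'$, and $0$ otherwise. Expand the even function $a$ as $1+\sum_{m\ge1}c_mh_{2m}$. Comparing with the power series in (3) gives $c_m^2\le\frac12$ and $\sum_mc_m^2\le n^{1/3}$. Define
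$$Z_m=c_m\sum_ih_{2m}(g_i)\,w_iw_i^\top.$$
Whenever $W^\top W\preceq I$, both sums in (2) are at most $d$, and
$$\sum_i\mathbb E\|Z_mw_i\|^2\le\mathbb E\|Z_m\|_F^2=c_m^2\sum_{i,j}\langle w_i,w_j\rangle^2\rho_{ij}^{2m}\le c_m^2\,d\,(\ell+\bar\mu^{2m}).\tag{8}$$

Let $M\ge1$ be the least integer with $\bar\mu^{2M}\le n^{-1/5}$. Then $\bar\mu^{-2M}\le4d\,n^{1/5}$. We will equalise the quantities
$$F_i=\|w_i\|^2+\sum_{m=1}^M(2\bar\mu^2)^{-m}\,\mathbb E\|Z_mw_i\|^2.$$
Each $F_i$ is continuous in $W$ and vanishes exactly when $w_i=0$.

**Step 1: equal values are small.** Suppose $W^\top W\preceq I$ and $F_i=F$ for all $i$. Then $\ell\le F$, and (8) gives
$$nF\le d+\tfrac d2\big(1+\ell\bar\mu^{-2M}\big)\le\tfrac32d+2n^{2/5}F.$$
As $n\ge32$, it follows that $F\le2d/n<1$.

**Step 2: equal values can be attained.** Let $\bar w_i$ be the original rows. For $t$ in the probability simplex on $[n]$ and $\zeta>0$, put
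$$J=\zeta I+\sum_jt_j\bar w_j\bar w_j^\top,\qquad w_i=\sqrt{t_i}\,J^{-1/2}\bar w_i.$$
Then $W^\top W\preceq I$. Define $\phi_i=F_i/\sum_jF_j$ and $e_i=\max\{0,\frac1n-\phi_i\}$. These are continuous in $t$.

By Brouwer's theorem, the map $t\mapsto(t+e)/(1+\sum_je_j)$ has a fixed point. There $e_i=t_i\sum_je_j$. Suppose $\sum_je_j>0$. Then $\phi_i<1/n$ when $t_i>0$, and $\phi_i=0$ when $t_i=0$, contradicting $\sum_i\phi_i=1$. Thus $e=0$ and all $F_i$ are equal.

Let $\zeta\to0$ along a sequence on which these fixed points converge to some $t^*$. We claim that the rows in the support of $t^*$ span $\mathbb R^d$. Otherwise they are linearly independent, by general position. Pick $i$ in the support and a vector $v$ with $\langle\bar w_i,v\rangle=1$ that is orthogonal to the other rows in the support. By Cauchy–Schwarz,
$$\|w_i\|^2=t_i\,\bar w_i^\top J^{-1}\bar w_i\ge\frac{t_i}{v^\top Jv}\longrightarrow1,$$
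which contradicts Step 1.

So $J$ has an invertible limit, and the students converge to an isotropic student whose $F_i$ share a value $F\le2d/n$. This value is positive by (2). Hence every $t_i^*$ is positive, and the limit is a rescaling of the original student. We use this rescaling from now on.

**Step 3: bounding the projections.** Let $q=\ln n\ge2$. If $\sqrt2q\bar\mu>\frac12$, then $\|Pw_i\|^2\le F\le8q^2\bar\mu^2F\le\beta$, and we are done. So assume $\sqrt2q\bar\mu\le\frac12$.

Write $B-I=\sum_{m\le M}Z_m+R$. By orthogonality and (8),
$$\mathbb E\|R\|_F^2\le\ell d\,n^{1/3}+d\bar\mu^{2M+2}.$$
Hence $\|R\|_F>\bar\mu$ has probability at most $8d^3n^{-2/3}+d\,n^{-1/5}=O(n^{-1/10})$.

Gaussian hypercontractivity states that a polynomial $Y$ of degree at most $2m$ in $x$ satisfies $\|Y\|_{L^q}\le(q-1)^m\|Y\|_{L^2}$ (Janson 1997, Chapter 5). By Minkowski's inequality, this also holds for vector-valued polynomials with the Euclidean norm. The definition of $F_i$ then gives
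$$\Big\|\sum_{m\le M}Z_mw_i\Big\|_{L^q}\le\sum_{m\ge1}(\sqrt2q\bar\mu)^m\sqrt F\le2\sqrt2\,q\bar\mu\sqrt F.$$
By Markov's inequality, the norm of this vector exceeds $e^2$ times the bound with probability at most $e^{-2q}=n^{-2}$.

So with probability $1-O(n^{-1/10})$, we have $\|(B-I)w_i\|\le22\,q\bar\mu\sqrt F$ for all $i$. Finally, $P$ commutes with $B$, and the eigenvalues of $B-I$ on its range have absolute value at least $\frac12$. Therefore
$$\|Pw_i\|^2\le4\|(B-I)w_i\|^2\le1936\,q^2\bar\mu^2F\le\beta.\qquad\square$$
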